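# The Sharp Isometry Threshold of the BMMV Algorithm on Partial Fourier Matrices for Sparsity K ≥ 1000

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The block multiple measurement vectors (BMMV) algorithm is known to recover every block $K$-joint sparse matrix in $K$ iterations when $\delta_{K+1}<1/\sqrt{K+1}$. We ask how far this bound can be relaxed for partial Fourier matrices with unit-norm columns and blocks of $d$ consecutive columns. For $K\ge1000$ and any number of measurement vectors, we prove that the exact threshold is $1/\sqrt K$ if $d=1$ and $1/\sqrt{K+1}$ if $d\ge2$. In the same range of $K$, every sufficiently large and sufficiently incoherent partial Fourier matrix can be turned into a counterexample, with isometry constant arbitrarily close to the threshold, by deleting at most a fraction $6/\sqrt K$ of its rows. The order of this fraction is optimal. For every $K\ge2$, the threshold is at most $\sqrt p/(p-1)$ for each odd prime $p\le K+1$.

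**INDEX TERMS** Sparse recovery, block restricted isometry property, BMMV algorithm, partial Fourier matrix.

## I. INTRODUCTION

Multiband sampling [1] and direction of arrival estimation [2] both call for the recovery of a sparse matrix $X\in\mathbb C^{N\times P}$ from

$$Y=\Phi X. \tag{1}$$

In multicoset sampling, and in its analogue for sensors and spatial frequencies on a grid, the designer chooses only a set $\Omega\subseteq\mathbb Z_N$ of sampling positions. The sensing matrix is then the *partial Fourier matrix*

$$\Phi_\Omega=|\Omega|^{-1/2}\big[e^{2\pi \mathrm i tl/N}\big]_{t\in\Omega,\ 0\le l<N}. \tag{2}$$

Let $N=dL$. For $j\in\mathbb Z_L$, the block $\Phi[j]$ consists of columns $jd,\dots,jd+d-1$, and $X[j]$ consists of the corresponding rows of $X$. We call $X$ block $K$-joint sparse if at most $K$ of its blocks are nonzero. The block restricted isometry constant (RIC) $\delta_s=\delta_s(\Phi)$ of [3] is the least number such that

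$$(1-\delta_s)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta_s)\|x\|_2^2 \tag{3}$$

for all vectors $x$ with at most $s$ nonzero blocks. We study the following algorithm.

**Algorithm 1** BMMV [4]

Start with $R^0=Y$ and $\Lambda_0=\emptyset$. For $k=1,\dots,K$:

1. Choose an index $j$ with the largest *score* $\|\Phi[j]^*R^{k-1}\|_F$.
2. Set $\Lambda_k=\Lambda_{k-1}\cup\{j\}$.
3. Fit $Y$ by least squares on the blocks in $\Lambda_k$, and let $R^k$ be the residual.

Return the coefficients of the last fit.

For $d=P=1$ this is orthogonal matching pursuit (OMP). Mo and Shen [5] and Wang and Shim [6] showed that OMP can fail when $\delta_{K+1}=1/\sqrt K$. Wen, Zhu and Li [7] lowered this value to $1/\sqrt{K+1}$, and Mo [8] proved that

$$\delta_{K+1}<\frac1{\sqrt{K+1}} \tag{4}$$

is sufficient. Both statements were extended to blocks in [9], and to BMMV by Shi, Wang and Luo [10]. For unit-norm columns and $K\ge4$, Kim, Wang and Shim [11] obtained the sharp constant $1/\sqrt K$ for the related orthogonal least squares algorithm.

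The counterexample in [10] is a square matrix whose incorrect block has longer columns than the others. It therefore leaves open whether (4) can be improved for the matrices (2). OMP with random Fourier samples was analyzed in [12], and Rauhut [13] showed that uniform recovery fails with fewer than a small multiple of $K^{3/2}$ such samples. For $|\Omega|\le N/2$, so few rows force an RIC of order at least $K^{-1/4}$, far above (4). We know of no earlier Fourier example that matches a sufficient RIC bound exactly.

The difficulty is that $\Phi_\Omega^*\Phi_\Omega$ is circulant. Any correlation planted between two columns reappears at every translate. This creates many new configurations of $K+1$ blocks, and none of them may raise the RIC.

Let $\tau(K,d,P)$ be the infimum of $\delta_{K+1}(\Phi_\Omega)$ over all $L\ge K+1$ and all $\Omega$ for which BMMV can fail on some block $K$-joint sparse $X\in\mathbb C^{N\times P}$. Thus $\delta_{K+1}<\tau(K,d,P)$ is the best condition of the form (4) for partial Fourier matrices. We prove that, for $K\ge1000$ and all $P$,

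$$\tau(K,d,P)=\begin{cases}1/\sqrt K,& d=1,\\ 1/\sqrt{K+1},& d\ge2.\end{cases} \tag{5}$$

In this range, Fourier structure permits no improvement of (4) as soon as blocks are present. The main result is the construction behind (5), which finds a counterexample inside every sufficiently large and incoherent sampling set. For smaller $K$ we obtain a weaker upper bound.

Section II collects three tools. Section III contains the construction and its consequences, and Section IV concludes. An eigenvalue estimate is proved in the Appendix.

*Notations:* The spectral norm is $\|\cdot\|$, and $*$ denotes the conjugate transpose. For $g\in\mathbb Z^K$, $|g|$ is the $\ell_1$ norm, and $e_1,\dots,e_K$ are the coordinate vectors. Integrals in $\theta$ are taken over $[-\pi,\pi]$ with measure $d\theta/2\pi$. For a function $W$ on $\mathbb Z_N$, put

$$\widehat W(y)=\frac1N\sum_tW(t)e^{-2\pi\mathrm i ty/N},\qquad \mathcal C(W)=\big[\widehat W(l-l')\big]_{l,l'}.$$

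The eigenvalues of $\mathcal C(W)$ are the values of $W$. The coherence of $\Omega$ is

$$\mu(\Omega)=\max_{y\ne0}\frac1{|\Omega|}\Big|\sum_{t\in\Omega}e^{2\pi\mathrm i ty/N}\Big|.$$

We call $\Omega$ *$C$-regular* if $\mu(\Omega)\le1/C$ and $|\Omega|\ge C\log(2N)$, and *symmetric* if $\Omega=-\Omega$. For fixed $C$, the full set $\mathbb Z_N$ is $C$-regular for all large $N$.

## II. SOME USEFUL LEMMAS

*Lemma 1 ([10, Theorem 1]):* If $\Phi$ satisfies (4), then BMMV recovers every block $K$-joint sparse matrix in $K$ iterations.

The statement in [10] is for real matrices. For complex data, replace each entry of $\Phi$ by its real $2\times2$ representation, and each entry of $X$ by the column of its real and imaginary parts. This doubles $d$ and preserves the scores, the least squares fits and the block RIC.

The next lemma turns a sampling density into a sampling set.

*Lemma 2:* For all $B\ge1$ and $\eta>0$ there is a $C$ with the following property. Suppose that

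$$0\le W\le A\le2,\qquad \widehat W(0)=1,\qquad \sum_y|\widehat W(y)|\le B.$$

Then every $C$-regular set $\Omega_0\subseteq\mathbb Z_N$ has a nonempty subset $\Omega$ such that $|\Omega|\ge(1/A-\eta)|\Omega_0|$ and every entry of $\Phi_\Omega^*\Phi_\Omega-\mathcal C(W)$ has modulus at most $\eta$. If $W$ is even and $\Omega_0$ is symmetric, then $\Omega$ can be taken symmetric.

*Proof:* Keep each $t\in\Omega_0$ independently with probability $W(t)/A$. In the symmetric case, make one decision for each set $\{t,-t\}$. Put

$$Z(y)=\frac A{|\Omega_0|}\sum_{t\in\Omega}e^{-2\pi\mathrm i ty/N}.$$

Expanding $W$ in its Fourier series gives $|\mathbb EZ(y)-\widehat W(y)|\le B\mu(\Omega_0)\le B/C$.

Each decision changes $Z(y)$ by at most $4/|\Omega_0|$. By Hoeffding's inequality, the real part of $Z(y)$ deviates from its mean by more than $u$ with probability at most $2\exp(-u^2|\Omega_0|/8)$. The same holds for the imaginary part. For $u^2=24/C$, these $2N$ probabilities sum to at most $4N(2N)^{-3}<1$. Hence some outcome satisfies

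$$|Z(y)-\widehat W(y)|\le B/C+7/\sqrt C\quad\text{for all }y.$$

We have $|\Omega|/|\Omega_0|=Z(0)/A$, and the $(l,l')$ entry of $\Phi_\Omega^*\Phi_\Omega$ is $Z(l-l')/Z(0)$. Since $|\widehat W(y)|\le\widehat W(0)=1$, the claims follow for large $C$. □

It is easier to design the density in many variables. Consider a real trigonometric polynomial

$$V(\theta,\xi)=\sum_{l\in\mathbb Z,\ g\in\mathbb Z^K}F(l,g)e^{\mathrm i(l\theta+g\cdot\xi)}.$$

For $\gamma=(k,g)\in\mathbb Z\times\mathbb Z^K$ and a finite set $S$ of such points, define

$$E(\gamma)=\big[F(kd+a-a',g)\big]_{0\le a,a'<d},\qquad E_S=\big[E(\gamma-\gamma')\big]_{\gamma,\gamma'\in S}. \tag{6}$$

Choose an integer $D\ge1$ such that $E(\gamma)=0$ for $\|\gamma\|_\infty>D$, and let $Q=2KD+1$. Define

$$h(k,g)=k+\sum_{i=1}^KQ^ig_i \bmod L,$$

$$V_N(t)=V\big(\theta,(dQ\theta,\dots,dQ^K\theta)\big)\quad\text{at }\theta=2\pi t/N.$$

*Lemma 3:* Let $L\ge Q^{K+1}$.

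(a) If $\|\gamma-\gamma'\|_\infty\le KD$, then block $(h(\gamma),h(\gamma'))$ of $\mathcal C(V_N)$ equals $E(\gamma-\gamma')$.

(b) Every principal submatrix of $\mathcal C(V_N)$ on at most $K+1$ blocks is, after reordering, a direct sum of matrices $E_S$ with $|S|\le K+1$.

*Proof:* The coefficient $\widehat{V_N}(y)$ is the sum of $F(l,g)$ over all $(l,g)$ with $l+d\sum_iQ^ig_i\equiv y \pmod N$. Consequently block $(j,j')$ of $\mathcal C(V_N)$ is

$$\sum_{\gamma:\ h(\gamma)=j-j'}E(\gamma).$$

Balanced base-$Q$ expansions are unique, so $h$ is injective on $\{\|\gamma\|_\infty\le KD\}$. This proves (a).

For (b), join two of the given indices $j,j'$ if $j-j'=h(\gamma)$ for some $\|\gamma\|_\infty\le D$. Blocks between different components vanish. In each component, lift the indices along a spanning tree to points $\gamma_j$ with $h(\gamma_j)=j$, using steps of sup norm at most $D$. These points are distinct and satisfy $\|\gamma_j-\gamma_{j'}\|_\infty\le KD$, so (a) applies. □

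## III. MAIN RESULTS

We first record the improvement available for $d=1$. It uses only the normalization of the columns, and its constant is the one found in [11] for orthogonal least squares.

*Theorem 1:* Let $d=1$ and $K\ge4$. If $\Phi$ has unit-norm columns and $\delta_{K+1}<1/\sqrt K$, then BMMV recovers every $K$-joint sparse matrix in $K$ iterations.

*Proof:* Let $\Lambda$ be the support. Suppose that all indices chosen so far lie in $\Lambda$ and that the residual $R$ is nonzero. After scaling, $R=\Phi X'$, where $X'$ is supported in $\Lambda$ and $\|X'\|_F=1$. Write $\|R\|_F^2=1-u$. By the Cauchy–Schwarz inequality,

$$0<1-u=\sum_{i\in\Lambda}\langle X'[i],\Phi[i]^*R\rangle\le\sqrt K\max_{i\in\Lambda}\|\Phi[i]^*R\|_F.$$

Suppose that some $j\notin\Lambda$ has a maximal score $\beta$. Then $\beta\ge(1-u)/\sqrt K$. Let $Z$ have the single nonzero row $Z[j]=\Phi[j]^*R/\beta$. The matrices $X'$ and $Z$ are orthonormal, $\|\Phi Z\|_F=1$, and $\langle\Phi Z,R\rangle=\beta$. Applying (3) columnwise on their span gives

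$$\delta_{K+1}\ge\left\|\begin{bmatrix}-u&\beta\\ \beta&0\end{bmatrix}\right\|\ge\frac{|u|}2+\beta\ge\frac{|u|}2+\frac{1-u}{\sqrt K}\ge\frac1{\sqrt K},$$

a contradiction. Previously chosen indices have score zero, so a new index of $\Lambda$ is chosen until the residual vanishes. Any $K$ columns are independent, so the final fit is $X$. □

We now turn to the construction. In Lemmas 4 and 5, Theorem 2, Remarks 1 and 2 and the Appendix, we assume $K\ge1000$ and use the parameters

$$\chi=\begin{cases}0,&d=1,\\1,&d\ge2,\end{cases}\qquad b=\frac1{K+\chi},\qquad \delta=\sqrt b,\qquad \kappa=\frac{2\chi}{K-1}. \tag{7}$$

The true blocks will correspond to $e_1,\dots,e_K\in\mathbb Z^K$, and the incorrect block to the origin. The following lemma shows that no other configuration of $K+1$ lattice points has a larger norm than this star. It also provides a margin for smaller configurations.

*Lemma 4:* Let $H:\mathbb Z^K\to\mathbb R$ be even, with $H(0)=\chi$, $H(g)=1$ for $|g|=1$, $H(g)=-\kappa$ for $|g|=2$, and $|H(g)|\le1/(16K)$ for $|g|\ge3$. For $U\subset\mathbb Z^K$, put $H_U=[H(u-v)]_{u,v\in U}$. Then

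$$\|H_U\|^2\le\begin{cases}K+\chi,&|U|\le K+1,\\ K+\chi-\frac12,&|U|\le K.\end{cases}$$

The proof is in the Appendix. Lemma 4 is a signed and weighted relative of a theorem of Bollobás, Lee and Letzter [14], by which a sufficiently large star has the largest eigenvalue among induced subgraphs of the hypercube with the same number of vertices.

*Lemma 5:* There are a real even trigonometric polynomial $V$ and a unit vector $z\in\mathbb R^d$ such that, in the notation of (6):

(a) $F(0,0)=0$ and $|V|\le5.91\,\delta$;

(b) $\|E_S\|\le\delta$ whenever $|S|\le K+1$;

(c) for $1\le m\le K$,

$$\sum_{i=1}^KE(0,-e_i)z=Kb\,z,\qquad \sum_{i=1}^KE(0,e_m-e_i)z=-\chi b\,z.$$

*Proof: Step 1: a scalar kernel.* We use a Riesz product with imaginary coefficients, a device of Salem and Zygmund [15]. Let

$$\Pi(\xi)=\prod_{i=1}^K\Big(1+\frac{\mathrm i\delta}2\cos\xi_i\Big),\qquad \zeta=16\kappa-4\mathrm i\delta,$$

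$$v(\xi)=\chi b+\operatorname{Re}\big[\zeta(\Pi(\xi)-1)\big]-2b\kappa\sum_{i=1}^K\cos2\xi_i.$$

Let $f(g)$ be the Fourier coefficients of $v$. Then $f(0)=\chi b$ and $f(\pm2e_i)=-b\kappa$. For $g\in\{0,\pm1\}^K$ with $|g|=j\ge1$,

$$f(g)=\operatorname{Re}\big[\zeta(\mathrm i\delta/4)^j\big].$$

This equals $b$ for $j=1$ and $-b\kappa$ for $j=2$, and it is multiplied by $-b/16$ when $j$ increases by two. All other coefficients vanish. Hence $H=f/b$ satisfies the hypotheses of Lemma 4. With $f_U=bH_U$, we obtain

$$\|f_U\|\le\delta\ \ \text{if }|U|\le K+1,\qquad \|f_U\|\le\delta(1-\delta^2/4)\ \ \text{if }|U|\le K. \tag{8}$$

Also $|\Pi|\le(1+b/4)^{K/2}\le e^{1/8}$, $\delta\le0.032$, $16\kappa\le1.02\,\delta$ and $|\zeta|\le4.13\,\delta$. Therefore

$$|v|\le b+e^{1/8}|\zeta|+16\kappa+2\kappa\le5.9\,\delta. \tag{9}$$

*Step 2: removing the mean.* For $d\ge2$, the mean of $v$ is $b$, which is incompatible with unit-norm columns. We correct it in a way that leaves one direction in each block unaffected.

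Let $\phi_0$ be a Fejér mean of the indicator of $[-\pi\delta,\pi\delta]$. It is an even trigonometric polynomial with $0\le\phi_0\le1$ and $\int\phi_0=\delta$. The integral of $1-\cos\theta$ over that interval is at most $\pi^2\delta^3/6$. Thus, for a Fejér mean of sufficiently high order,

$$\int\phi_0(\theta)(1-\cos\theta)\le2\delta^3.$$

Let $\lambda$ be the least eigenvalue of the $d\times d$ Toeplitz matrix $[\int\phi_0e^{-\mathrm i(a-a')\theta}]_{a,a'}$. This matrix is positive semidefinite, and the test vector $(1,-1,0,\dots,0)^T/\sqrt2$ shows that $0\le\lambda\le2\delta^3$.

Put $\phi=\phi_0-\lambda$, so that $-\lambda\le\phi\le1$. The $d\times d$ Toeplitz matrix $T$ of $\phi$ is real, positive semidefinite and singular. Let $z$ be a real unit vector with $Tz=0$, and set

$$\bar\phi=\int\phi=\delta-\lambda,\qquad \alpha=b(1-\bar\phi)/\bar\phi.$$

Since $\lambda\le\delta\bar\phi$, we have $0\le\alpha\le\delta$.

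For $d=1$, take instead $\phi=0$, $T=0$, $\lambda=\alpha=\bar\phi=0$ and $z=1$. In both cases define

$$V(\theta,\xi)=(1-\phi(\theta))v(\xi)-\alpha\phi(\theta). \tag{10}$$

Its mean is $(1-\bar\phi)\chi b-\alpha\bar\phi=0$. By (9), $|V|\le5.9\,\delta(1+2\lambda)\le5.91\,\delta$. This proves (a).

*Step 3: the restricted norms.* Let $|S|\le K+1$, and let $x=(x_\gamma)_{\gamma\in S}$ be a unit vector with $x_\gamma\in\mathbb C^d$. Let $U$ be the projection of $S$ to $\mathbb Z^K$. Define $\tilde x(\theta)\in\mathbb C^U$ by

$$\tilde x_g(\theta)=\sum_{k:\,(k,g)\in S}\ \sum_{a=0}^{d-1}x_{(k,g),a}\,e^{\mathrm i(kd+a)\theta}.$$

Then $\int\|\tilde x\|_2^2=1$. Put $\omega=\int\phi\|\tilde x\|_2^2\in[-\lambda,1]$. By (6) and (10),

$$x^*E_Sx=\int(1-\phi)\,\tilde x^*f_U\tilde x-\alpha\omega.$$

Since $1-\phi\ge0$, it follows that

$$|x^*E_Sx|\le(1-\omega)\|f_U\|+\delta|\omega|. \tag{11}$$

If $\omega\ge0$, the right side is at most $\delta$ by (8).

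Suppose that $\omega<0$. Then two points of $S$ have the same projection, since otherwise $\omega=\sum_\gamma x_\gamma^*Tx_\gamma\ge0$. Hence $|U|\le K$, and (8) and (11) give

$$|x^*E_Sx|\le\delta(1-\delta^2/4+2\lambda)\le\delta(1-\delta^2/4+4\delta^3)\le\delta.$$

This proves (b).

*Step 4: the correlations.* By (10),

$$E(0,g)=f(g)(I-T)-\alpha\mathbf 1_{\{g=0\}}T.$$

Thus $E(0,g)z=f(g)z$. The two sums in (c) are therefore $Kb\,z$ and $(\chi b-(K-1)\kappa b)z=-\chi b\,z$. □

We can now prove the main result.

*Theorem 2:* Let $K\ge1000$, $d\ge1$ and $\varepsilon>0$, and let $\delta$ be as in (7). There is a $C=C(K,d,\varepsilon)$ such that, for every $N=dL$, every $C$-regular set $\Omega_0\subseteq\mathbb Z_N$ has a subset $\Omega$ with the following properties.

1. $|\Omega|\ge(1-6\delta)|\Omega_0|$.
2. $\delta_{K+1}(\Phi_\Omega)\le\delta+\varepsilon$.
3. For every $P$ there is a real $N\times P$ matrix $X$ with exactly $K$ nonzero blocks for which, at the first iteration, an incorrect block has a strictly larger score than every correct block. In particular, BMMV does not recover $X$ in $K$ iterations, however ties are broken.

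If $\Omega_0$ is symmetric, then $\Omega$ can be taken symmetric.

*Proof:* Take $V$ and $z$ from Lemma 5, with $Q$ as in Lemma 3. Regularity implies $N\ge C\log(2N)$, so $L\ge Q^{K+1}$ when $C$ is large. Put $\varepsilon_0=\min\{0.01,\varepsilon/2\}$ and

$$W=1+(1+\varepsilon_0)V_N,\qquad G=\mathcal C(W).$$

By Lemmas 3 and 5, $W$ is even, $\widehat W(0)=1$, and $|W-1|\le6\delta<1$. The sum $\sum_y|\widehat W(y)|$ is at most $B=1+2\sum_{l,g}|F(l,g)|$, which does not depend on $N$. Every principal submatrix of $G-I$ on $K+1$ blocks has norm at most

$$(1+\varepsilon_0)\delta\le\delta+\varepsilon/2. \tag{12}$$

Let $\Lambda=\{h(0,e_i):1\le i\le K\}=\{Q,\dots,Q^K\}$. Let $x[j]=z$ for $j\in\Lambda$, and $x[j]=0$ otherwise. Lemmas 3(a) and 5(c) give

$$(Gx)[0]=(1+\varepsilon_0)Kb\,z,\qquad (Gx)[j]=\big(1-(1+\varepsilon_0)\chi b\big)z\quad(j\in\Lambda).$$

Since $(K+\chi)b=1$,

$$\|(Gx)[0]\|_2-\max_{j\in\Lambda}\|(Gx)[j]\|_2=\varepsilon_0. \tag{13}$$

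Choose $\eta>0$ so small that

$$2\sqrt K\,(K+1)d\,\eta<\varepsilon_0,\qquad \frac1{1+6\delta}-\eta\ge1-6\delta.$$

Apply Lemma 2 with $A=1+6\delta$. This gives a set $\Omega$ with property 1, symmetric if $\Omega_0$ is.

On any $K+1$ blocks, the difference $\Phi_\Omega^*\Phi_\Omega-G$ has norm at most $(K+1)d\eta<\varepsilon/2$. Together with (12), this proves property 2.

Since $\|x\|_2=\sqrt K$, replacing $G$ by $\Phi_\Omega^*\Phi_\Omega$ changes each norm in (13) by less than $\varepsilon_0/2$. For $X=[x,\dots,x]$, block $0$ therefore has a larger score than every block in $\Lambda$. The first selected index lies outside $\Lambda$, and the remaining $K-1$ iterations cannot cover $\Lambda$. □

*Corollary 1:* Equation (5) holds for all $K\ge1000$ and all $d,P\ge1$.

*Proof:* Lemma 1 and Theorem 1 give the lower bounds. For the upper bounds, apply Theorem 2 to $\Omega_0=\mathbb Z_N$ with $N$ large, and let $\varepsilon\to0$. □

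*Remark 1:* The examples fit the real, underdetermined model of [10]. For symmetric $\Omega$, a unitary transformation of the rows turns $\Phi_\Omega$ into a real matrix of sines and cosines with the same Gram matrix. By Hoeffding's inequality, a random symmetric set with a sufficiently large constant times $\log N$ elements is $C$-regular with positive probability, so $|\Omega|\ll N$ is possible. Finally, the inequality in property 3 is strict. Failure therefore persists on an open set of matrices supported on $\Lambda$, including matrices of the largest possible rank $\min\{Kd,P\}$.

*Remark 2:* The fraction $6\delta$ in Theorem 2 cannot be replaced by $0.9\,\delta$. Suppose that $|\Omega|=(1-\beta)|\Omega_0|$ and that properties 2 and 3 hold, with $\varepsilon$ small. Regularity gives $\delta_{K+1}(\Phi_{\Omega_0})\le(K+1)d/C$. For unit vectors $x$ on $K+1$ blocks we then have

$$1-\delta-\varepsilon\le\|\Phi_\Omega x\|_2^2\le\frac{1+(K+1)d/C}{1-\beta}.$$

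Rescaling $\Phi_\Omega$ does not affect the choices of BMMV. By Lemma 1, the ratio of the upper bound to the lower bound is therefore at least $(1+\delta')/(1-\delta')$, where $\delta'=1/\sqrt{K+1}$. As $\varepsilon\to0$ and $C\to\infty$, the resulting lower bound on $\beta$ tends to

$$1-\frac{1-\delta'}{(1-\delta)(1+\delta')}\ge2\delta'-\delta-\delta\delta'>0.96\,\delta.$$

For smaller $K$, classical Gauss sums give an upper bound on the threshold. When $K+1$ is prime, it is within a factor $1+1/K$ of (4).

*Theorem 3:* For all $K\ge2$, all $d,P\ge1$ and every odd prime $p\le K+1$,

$$\frac1{\sqrt{K+1}}\le\tau(K,d,P)\le\frac{\sqrt p}{p-1}.$$

*Proof:* The lower bound is Lemma 1. Let $\beta=\sqrt p/(p-1)<1$, let $\psi$ be the Legendre symbol modulo $p$, and let $L$ be a large multiple of $p$. Put $W=1+\beta\psi$ and $G=\mathcal C(W)$. Then $\widehat W(0)=1$ and $\|G-I\|=\beta$.

The coefficients $\widehat W$ are supported on the multiples of $N/p$. Hence the blocks indexed by $mL/p$, $0\le m<p$, form a direct summand $G_p\otimes I_d$ of $G$. Here $G_p$ is the $p\times p$ circulant with eigenvalues $1+\beta\psi(t)$. On $\mathbb Z_p$ we have

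$$\frac{1-\beta^2}{1+\beta\psi(t)}=1-\beta\psi(t)-\beta^2\mathbf 1_{\{t=0\}}.$$

Thus row $0$ of $(1-\beta^2)G_p^{-1}$ has entries

$$r_0=1-\beta^2/p,\qquad r_m=-\big(\beta\mathfrak g\,\psi(m)+\beta^2\big)/p\quad(m\ne0),$$

where the quadratic Gauss sum $\mathfrak g$ has modulus $\sqrt p$. It follows that

$$\sum_{m\ne0}|r_m|\ge\Big|\sum_{m\ne0}\psi(m)r_m\Big|=\frac{(p-1)\beta}{\sqrt p}=1>r_0.$$

For $m\ne0$, choose $y_m$ with $|y_m|=1$ and $r_my_m=|r_m|$. Put $y_0=-\sum_{m\ne0}|r_m|/r_0$. Then $|y_0|>1$, and $w=G_p^{-1}y$ satisfies $w_0=0$.

Fix a unit vector $z\in\mathbb R^d$. Let $x[mL/p]=w_mz$, with all other blocks zero. Block $0$ of $Gx$ has norm $|y_0|>1$, and every other block has norm at most one.

Choose a set $\Lambda$ of $K$ nonzero block indices containing the support of $x$. Apply Lemma 2 with $\Omega_0=\mathbb Z_N$, $A=2$, $B=p$ and small $\eta$. Then $\delta_{K+1}(\Phi_\Omega)\le\beta+(K+1)d\eta$, and block $0$ still has a strictly larger score than every block in $\Lambda$. A small perturbation of $x$ makes all its blocks in $\Lambda$ nonzero and preserves this inequality. BMMV then fails on $[x,\dots,x]$. Letting $\eta\to0$ proves the upper bound. □

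*Remark 3:* Some restriction on $K$ is needed in (5). For $N=4$, $d=1$ and $\Omega=\{1,2,3\}$, we have $\delta_3=2/3<1/\sqrt2$. Yet $(1,1,0,0)^T$ and $(0,0,-1,-1)^T$ give the same observations.

## IV. CONCLUSION

For $K\ge1000$, we determined the best bound on $\delta_{K+1}$ that guarantees recovery by BMMV in $K$ iterations with a partial Fourier matrix. The bound $1/\sqrt{K+1}$ can be raised to $1/\sqrt K$ when $d=1$, and cannot be raised at all when $d\ge2$. Nearly extremal counterexamples arise from every sufficiently large and incoherent sampling set by deleting a fraction of order $K^{-1/2}$ of its elements.

We have not determined the exact threshold for $K<1000$, or whether the infimum in (5) is attained. The construction in Theorem 2 uses a length $N$ that is superexponential in $K$, and the smallest possible length remains open.

## APPENDIX

## PROOF OF LEMMA 4

*Proof:* Put $n=K+\chi$ and $\bar\kappa=2/(K-1)$. Then $|H(g)|\le\bar\kappa$ whenever $|g|\ge2$.

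Let $|U|\le K+1$, and let $\lambda$ be an eigenvalue of $H_U$ with $\lambda^2>n-\frac12$. It suffices to show that $|U|=K+1$ and $\lambda^2\le n$. Put $\nu=\lambda-\chi$, and note that $|\nu|>30$.

Take a real eigenvector $x$ for $\lambda$. After scaling $x$ and translating $U$, we may assume that $0\in U$, $x_0=1$ and $|x_u|\le1$ for all $u$. The eigenvalue equations are

$$\nu x_u=\sum_{v\in U\setminus\{u\}}H(u-v)x_v. \tag{14}$$

Let $U_j=\{u\in U:|u|=j\}$, and set

$$q=|U_1|,\qquad r=K-q,\qquad \sigma=\sum_{u\in U_1}x_u,\qquad \rho=\sum_{u\in U_2}|x_u|.$$

Then $0\le r\le K$, and at most $r$ points of $U$ satisfy $|u|\ge2$.

We use one property of the lattice. If $|v|=j$, then at most $j$ of the vectors $e\in\{\pm e_1,\dots,\pm e_K\}$ satisfy $|v-e|=j-1$, and all the others satisfy $|v-e|=j+1$.

First, (14) at $u=0$ gives

$$|\nu-\sigma|\le\bar\kappa r. \tag{15}$$

Second, there are at most $2|U_2|$ pairs at distance one between $U_1$ and $U_2$, and at most $3|U_3|$ between $U_2$ and $U_3$. Taking absolute values in (14) and summing over $U_2$ gives

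$$|\nu|\rho\le(2+\bar\kappa K)|U_2|+3|U_3|\le4.01\,r. \tag{16}$$

Third, sum (14) over $U_1$. Distinct points of $U_1$ are at distance two, so

$$\big(\nu+\kappa(q-1)\big)\sigma=q+\sum_{v\in U,\ |v|\ge2}x_v\sum_{u\in U_1}H(u-v).$$

By the lattice property, the inner sum has modulus at most $2+\frac1{16}$ for $|v|=2$, at most $3\bar\kappa+\frac1{16}$ for $|v|=3$, and at most $\frac1{16}$ for $|v|\ge4$. Hence

$$\big(\nu+\kappa(q-1)\big)\sigma\le q+2\rho+\Big(3\bar\kappa+\frac1{16}\Big)r. \tag{17}$$

Now $\kappa(q-1)=2\chi-\kappa r$ has modulus at most $2$, and $\nu(\nu+2\chi)=\lambda^2-\chi$. Replace $\sigma$ by $\nu$ in (17) using (15), and bound $\rho$ by (16). This yields

$$\lambda^2\le n-r+r\Big(\frac{8.02}{|\nu|}+5\bar\kappa+\frac1{16}+2\bar\kappa|\nu|\Big)\le n-r+r\big(0.35+2\bar\kappa|\nu|\big). \tag{18}$$

Since $r\le K$, inequality (18) implies $\lambda^2\le K+1+4.01(|\lambda|+1)$, and so $|\lambda|\le\sqrt K+3$. For $K\ge1000$ it follows that

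$$2\bar\kappa|\nu|\le\frac{4(\sqrt K+4)}{K-1}<0.15.$$

Substituting this into (18) gives $\lambda^2\le n-r/2$. As $r$ is a nonnegative integer and $\lambda^2>n-\frac12$, we must have $r=0$. Thus $|U|=K+1$ and $\lambda^2\le n$. □
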